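# One small subset approximates the centroids of every k-partition: near-optimal size in deterministic linear time for fixed k and ε

Claude

*Autonomous unpublished manuscript*

## Abstract

Worah and Sen showed how to choose, deterministically, $O(1/\varepsilon)$ points of a set $S\subset\mathbb R^d$ whose centroid is a $(1+\varepsilon)$-approximation to the centroid of $S$. We extend this from one centroid to the centroids of all $k$-partitions of $S$ at once. We construct $T\subseteq S$ of size $\tilde O(\min\{k^2/\varepsilon,\,k/\varepsilon^2\})$ such that, in every partition of $S$ into at most $k$ parts, each centroid can be replaced by the centroid of $O(1/\varepsilon)$ points of $T$ while the sum of squared distances grows by a factor of at most $1+\varepsilon$. For small $\varepsilon$ and unrestricted dimension, this size is optimal up to logarithmic factors. The algorithm is deterministic and takes $O(nd\log(k/\varepsilon))+d\,(k/\varepsilon)^{O(k/\varepsilon)}$ real-RAM steps on $n$ points. It also gives a $(1+\varepsilon)$-approximation for $k$-means within the same time bound.

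*Keywords:* Centroid; Clustering; Derandomization; Lower bounds

## 1. Introduction

For a finite multiset $A$ in $\mathbb R^d$, write
$$c(A)=\frac1{|A|}\sum_{s\in A}s,\qquad \mathrm{Var}(A)=\frac1{|A|}\sum_{s\in A}\|s-c(A)\|^2 .$$
A *$k$-partition* $P$ of a point set $S$ divides it into at most $k$ nonempty parts. Its cost is $\mathrm{cost}(P)=\sum_{A\in P}|A|\,\mathrm{Var}(A)$, and $\mathrm{OPT}$ denotes the least cost of a $k$-partition. Running times refer to the real RAM with square roots. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Worah and Sen [1] find, in deterministic time $O(nd/\varepsilon)$, a multiset $T$ of $O(1/\varepsilon)$ points of $S$ with $\sum_{s\in S}\|s-c(T)\|^2\le(1+\varepsilon)|S|\mathrm{Var}(S)$. Their algorithm has to know the set whose centroid it approximates. In clustering these sets are unknown, so one wants to choose $T$ before the partition is given. We prove that this is possible.

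**Theorem 1.** *Let $S$ be a set of $n$ points in $\mathbb R^d$, let $k\ge1$ and let $0<\varepsilon\le1/2$. In deterministic time*
$$O\big(nd\log(k/\varepsilon)\big)+d\,(k/\varepsilon)^{O(k/\varepsilon)}$$
*one can find $T\subseteq S$ with*
$$|T|=O\Big(\frac k\varepsilon\cdot\min\Big\{k\log\frac1\varepsilon,\ \frac1\varepsilon\Big\}\cdot\log\frac k\varepsilon\Big)$$
*and the following property. For every $k$-partition $P$ of $S$ there are multisets $T_A$ $(A\in P)$, each consisting of $O(1/\varepsilon)$ points of $T$, such that*
$$\sum_{A\in P}\sum_{s\in A}\|s-c(T_A)\|^2\le(1+\varepsilon)\,\mathrm{cost}(P).\tag{1}$$

For a partition known in advance, $O(k/\varepsilon)$ points suffice by [1]. Serving all partitions needs more points, and Theorem 1 is within a factor $O(\log(1/\varepsilon)\log(k/\varepsilon))$ of the best possible size.

**Theorem 2.** *For every $k\ge2$ and $0<\varepsilon\le1/40$ there is a set $S$ in dimension $O(k/\varepsilon)$ for which every $T\subseteq S$ with the property in Theorem 1 has*
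$$|T|=\Omega\Big(\frac k\varepsilon\cdot\min\Big\{k,\ \frac1\varepsilon\Big\}\Big).$$
*This holds even if each $c(T_A)$ may be replaced by any point of the convex hull of $T$.*

For $k=1$, inequality (1) is the guarantee of [1]. That case already has an optimal $O(nd)$ algorithm [3], so the contribution here concerns $k\ge2$. The running time in Theorem 1 is linear in $nd$ for fixed $k$ and $\varepsilon$, but its second term is exponential in $k/\varepsilon$.

## 2. Preliminaries and background

For a single centroid, Maalouf et al. [4] reduced the time to $O(nd+d\varepsilon^{-2}\log^2n)$ using weighted subsets. Har-Peled and Robson [3, Lemma 4.2] obtained $O(nd)$ using unweighted ones.

For unknown clusters, the algorithms of [5,6,7] take centroids of small random samples. The guarantee in [7], for example, holds with constant probability for one fixed partition. The closest deterministic result is due to Cohen-Addad, Saulpic and Schwiegelshohn [8]. Their partition coreset preserves the cost of every $k$-partition. It has $k^{\varepsilon^{-O(1)}}$ points, which need not belong to $S$, and its construction time is polynomial in $nd$ for fixed $k$ and $\varepsilon$.

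Two recent results give related guarantees. Prabhu et al. [9] sample $\tilde O(k/\varepsilon^6)$ weighted points that preserve capacitated $k$-means costs. For data in the unit ball, Alon et al. [10] use a spectral argument to obtain $O(1/(\alpha\eta^2))$ points, not necessarily data points, that come within $\eta$ of every halfspace containing an $\alpha$ fraction of the data.

Several of our tools are borrowed:

- the shrinking step of Frequent Directions [11], applied to $k$-means in [12];
- successive removal of well-served points [13];
- the decomposition into rings [14];
- the perceptron bound [15], used as a sample compression scheme [16];
- the standard devices of table lookup, sampling by squared distance, and conditional expectations.

We often use the following identity. If nonnegative weights $w$ have total $a$ and weighted mean $c$, then for every $y$,
$$\sum_x w(x)\|x-y\|^2=\sum_xw(x)\|x-c\|^2+a\|y-c\|^2.\tag{2}$$

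**Lemma 1.** (See [2].) *If $R$ consists of $m$ independent draws from a distribution with mean $c$ and variance $\sigma^2=E\|x-c\|^2$, then $E[c(R)]=c$ and $E\|c(R)-c\|^2=\sigma^2/m$.*

The next three lemmas adapt known methods. The first is the algorithm of [3] with one extra term in its objective.

**Lemma 2.** *Given a set $C\subset\mathbb R^d$ and an integer $\ell\ge1$, one can find in $O(|C|d)$ time a set $R\subseteq C$ of size $\min\{\ell,|C|\}$ with*
$$\ell\,\|c(R)-c(C)\|^2+\frac1{|R|}\sum_{x\in R}\|x-c(C)\|^2\le2\,\mathrm{Var}(C).$$

**Proof.** If $|C|\le\ell$, take $R=C$. Otherwise translate so that $c(C)=0$. The left side is then $(\|\sum_Rx\|^2+\sum_R\|x\|^2)/\ell$.

Consider $N$ vectors whose sum is $\sigma$ and whose squared norms add up to $q$. A uniformly random $j$-subset of them satisfies
$$E\sum x=\frac jN\sigma,\qquad E\sum\|x\|^2=\frac jNq,\qquad E\Big\|\sum x\Big\|^2=\frac jNq+\frac{j(j-1)}{N(N-1)}(\|\sigma\|^2-q),$$
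where the last term is $0$ for $j\le1$. So for a random $\ell$-subset of $C$ the left side has expectation at most $2\mathrm{Var}(C)$.

Decide for each point in turn whether it belongs to $R$, never increasing the conditional expectation. Using running sums over the chosen and the undecided points, the formulas evaluate this expectation in $O(d)$ time. □

The second uses Jacobi rotations with a stopping rule as in [17]. It lets us avoid exact eigenvectors. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms.

**Lemma 3.** *Given an $N\times g$ matrix $Z$, one can find in $(Ng)^{O(1)}$ time an orthogonal matrix $V$ such that the nonzero columns of $ZV$, scaled to unit vectors $u_i$, satisfy $\|\sum_iu_iu_i^{\mathsf T}\|_2\le2$.*

**Proof.** Apply Gram–Schmidt to the rows, always pivoting on a row of largest residual, and complete the result to an orthonormal basis. Let $\lambda_1,\lambda_2,\dots$ be the lengths of the nonzero pivot residuals. In the new basis the entries of column $i$ have absolute value at most $\lambda_i$, and the columns beyond the rank vanish. The pivot rows form a triangular matrix with diagonal $(\lambda_i)$. By Cauchy–Binet, the Gram determinant $\Gamma$ of the nonzero columns is at least $\prod\lambda_i^2$. Hence the product of their squared lengths is at most $N^g\Gamma$.

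While two nonzero columns make an angle $\theta$ with $|\cos\theta|>1/g$, apply a rotation of these two coordinates that makes the columns orthogonal. This preserves $\Gamma$ and the Gram determinant of the pair, so it multiplies the product of squared lengths by $1-\cos^2\theta$. By Hadamard's inequality the product stays at least $\Gamma$. Thus there are at most $g^3\ln N$ rotations. At the end, the Gram matrix of the $u_i$ has absolute row sums at most $2$. □

**Lemma 4.** *Let $Q\subset\mathbb R^d$ have weights $w\ge1$ with total $n\ge 2$, and put $\Phi(B)=\sum_{x\in Q}w(x)\,\mathrm{dist}(x,B)^2$. In time $2^{O(k)}|Q|^2d\log n$ one can find $B\subseteq Q$ with $|B|\le k$ such that $\Phi(B)=O(\Phi(Z))$ for every set $Z$ of at most $k$ points of $\mathbb R^d$.*

**Proof.** Assume $|Q|>k$. Let $B^*$ be the best $k$-subset of $Q$, and put $\Phi^*=\Phi(B^*)$. Choosing a $w$-random point in each cluster of $Z$ and applying (2) shows that $\Phi^*\le2\Phi(Z)$.

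Farthest-point traversal [18] gives $k$ points $B$ with some covering radius $\Delta$, and $k+1$ points at mutual distances at least $\Delta$. Hence $\Phi(B)\le n\Delta^2\le2n\Phi^*$.

Now add $2k$ points to $B$ greedily, obtaining $B'$. At each step, some point of $B^*$ removes at least a $1/k$ fraction of the excess over $\Phi^*$. So $\Phi(B')\le\Phi^*+\Phi(B)/4$.

Move each point of $B^*$ to its nearest point in $B'$. Every $x$ is then within $2\,\mathrm{dist}(x,B^*)+\mathrm{dist}(x,B')$ of a moved point. So the best $k$-subset of $B'$, found by enumeration, costs at most $8\Phi^*+2\Phi(B')\le10\Phi^*+\Phi(B)/2$. Take it as the new $B$. After $\lceil\log_22n\rceil$ such rounds, $\Phi(B)\le21\Phi^*$. □

## 3. Efficient derandomization for all partitions

Assume $n\ge2$. For a sufficiently large absolute constant $C_0\ge4$, put
$$m=\lceil C_0/\varepsilon\rceil,\qquad \ell=km,\qquad L=(\ell\log_2n)^\ell .$$
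The constants in Lemmas 5–10 do not depend on $C_0$.

For an open ball $U$ with center $z$ and radius $\rho$, define the *depth* $h_U$ and a quadratic substitute for it:
$$h_U(x)=\max\{\rho-\|x-z\|,0\},\qquad f_U(x)=\frac{\rho^2-\|x-z\|^2}{2\rho}.$$
The function $h_U$ is 1-Lipschitz, and
$$h_U/2\le f_U\le h_U\ \text{ on }U,\qquad f_U\le0=h_U\ \text{ outside }U.\tag{3}$$

The construction rests on Lemma 10: if no $m$ points of $T$ average to a point near the centroid of a cluster, then that cluster reaches deep into a ball containing no point of $T$. We shrink the input twice and then choose $T$ to rule out such balls.

**Algorithm All-Centroids**

*Input:* $S$, $k$, $\varepsilon$.

*Output:* A set $T\subseteq S$ as in Theorem 1.

1. Divide $S$ into $L^{O(1)}$ cells (Lemma 6).
2. Keep at most $\ell$ points of each cell (Lemma 2), forming a weighted set $Q$.
3. Find at most $k$ anchors $B\subseteq Q$ (Lemma 4), and divide the other points of $Q$ into rings around them.
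4. Replace each heavy ring by $\ell^{O(1)}$ of its points (Lemma 7), forming a weighted set $Q'$.
5. Choose a net $T'\subseteq Q'$ (Lemma 8), and return $T=B\cup T'$.

### 3.1. Cells

For a matrix or column vector $Y$ with $n$ rows, let $\mathrm{opt}(Y)$ be the least cost of a $k$-partition of its rows.

**Lemma 5.** *Given $y\in\mathbb R^n$ and an integer $a\ge1$, one can divide the indices into $O(ka\log n)$ classes and find $y'\in\mathbb R^n$, constant on each class, with $\|y-y'\|\le(5/a)\sqrt{\mathrm{opt}(y)}$. The time is $O(n\log(2ka))$.*

**Proof.** Put $b=16ka$. In round $i$, suppose that $n_i\ge b$ entries remain. By repeated linear-time selection, split them by rank into $b$ buckets whose sizes differ by at most one. This takes $O(n_i\log b)$ time. Make each of the $b/2$ narrowest buckets a class, round its entries to its minimum, and remove it. When fewer than $b$ entries remain, make each its own class. Since $n_{i+1}\le2n_i/3$, the bounds on the time and the number of classes follow.

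Let $\omega_i$ be the largest width removed in round $i$, and suppose $\omega_i>0$. The other $b/2$ buckets span intervals of length at least $\omega_i$ with disjoint interiors. Each of the $k$ optimal centers for $y$ is at distance less than $a\omega_i$ from at most $2a+2\le4a$ of these intervals. So at least $b/4$ buckets, containing at least $n_i/8$ entries, are at distance at least $a\omega_i$ from all centers.

For real $0<u\le n$, let $e(u)$ be the $\lceil u\rceil$-th largest squared distance from an entry to its nearest center. We have shown that $e\ge a^2\omega_i^2$ on $(n_i/12,n_i/8]$. These intervals are disjoint, so
$$\|y-y'\|^2\le\sum_in_i\omega_i^2\le\frac{24}{a^2}\int_0^ne(u)\,du=\frac{24}{a^2}\,\mathrm{opt}(y).\qquad\square$$

**Lemma 6.** *In time $O(nd\log\ell)+dL^{O(1)}$ one can divide $S$ into $L^{O(1)}$ cells with the following properties, where $C_s$ is the cell containing $s$.*

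*(a) $\sum_{s\in S}\|s-c(C_s)\|^2\le9\,\mathrm{OPT}$.*

*(b) $\|\sum_{s\in A}(s-c(C_s))\|^2\le9|A|\,\mathrm{OPT}/\ell$ for every $A\subseteq S$.*

*(c) Some $k$-partition that splits no cell costs at most $(1+O(1/m))\,\mathrm{OPT}$.*

**Proof.** Let $X$ be the $n\times d$ data matrix. If $d>\ell$, pad it with zero columns to width $2^p\ell\le2d$. Otherwise put $p=0$. Start with $Y=X$ and an empty matrix $D$, which is used only in the analysis. For $i=1,\dots,p$ perform two steps.

*Rounding.* Apply Lemma 5 with $a=30\ell i^2$ to every column of $Y$.

*Shrinking.* Divide the columns into blocks of $2\ell$. For each block $Z$, apply Lemma 3 and write the columns of $ZV$ as $\sigma_ju_j$ with $\sigma_1\ge\dots\ge\sigma_{2\ell}\ge0$, taking $u_j=0$ for a zero column. Replace $Z$ by the $\ell$ columns $\sqrt{\sigma_j^2-\sigma_\ell^2}\,u_j$, $j\le\ell$. Append to $D$ the $2\ell$ columns $\min\{\sigma_j,\sigma_\ell\}u_j$.

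After these rounds $Y$ has at most $\ell$ columns. Round them once more with $a=30\ell$. Two points lie in the same cell if they are in the same class in every column. This gives $L^{O(1)}$ cells.

In round $i$ there are $O(d/2^i)$ columns, each with $q_i=O(\ell^2i^2\log n)$ classes. A block therefore has at most $q_i^{2\ell}$ row patterns, which radix sort identifies in $O(\ell(n+q_i))$ time. Run Lemma 3 on one row per pattern, scaled by the square root of its multiplicity. This preserves the inner products of the columns. Compute the new row once per pattern and copy it. Since $\sum_i2^{-i}i^{O(\ell)}=\ell^{O(\ell)}$, the total time is
$$\sum_{i\ge1}O(d/2^i)\big(n\log(\ell i)+q_i^{O(\ell)}\big)=O(nd\log\ell)+dL^{O(1)}.$$

We turn to the error. The columns appended for one block have squared Frobenius norm at least $\ell\sigma_\ell^2$ and squared spectral norm at most $2\sigma_\ell^2$. Writing $F=\|D\|_F^2$ at the end, we obtain
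$$\|D\|_2^2\le2F/\ell.\tag{4}$$

For a partition $P$, let $\Pi_P$ be the orthogonal projection of $\mathbb R^n$ onto the vectors constant on each part. The cost of $P$ for the rows of any matrix $M$ is $\|(I-\Pi_P)M\|_F^2$.

Follow the matrix $M=[Y\ D]$ through the algorithm. Shrinking preserves $MM^{\mathsf T}$, and hence $\|WM\|_F$ for every $W$. The values of $\mathrm{opt}$ on the individual columns of $Y$ sum to at most $\mathrm{opt}(M)$. So a rounding step moves $M$ by at most $(5/a)\sqrt{\mathrm{opt}(M)}$ in Frobenius norm, and it multiplies $\sqrt{\mathrm{opt}(M)}$ by at most $1+5/a$.

The numbers $5/a$ sum to at most $(1+\pi^2/6)/(6\ell)\le1/(2\ell)$. Thus $\sqrt{\mathrm{opt}(M)}\le2\sqrt{\mathrm{OPT}}$ throughout. At the end, every matrix $W$ with $\|W\|_2\le1$ satisfies
$$\Big|\,\|WX\|_F-\sqrt{\|WY\|_F^2+\|WD\|_F^2}\,\Big|\le\sqrt{\mathrm{OPT}}/\ell.\tag{5}$$

Take $W=I-\Pi_P$ for an optimal partition $P$ of $S$. By (4), $\|\Pi_PD\|_F^2\le2F/m$, so
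$$\mathrm{opt}(Y)+(1-2/m)F\le(1+1/\ell)^2\,\mathrm{OPT}.\tag{6}$$
As $\ell\ge m\ge4$, this gives $F\le\frac{25}8\mathrm{OPT}$.

Let $\Pi$ be the projection belonging to the cells, so that $(I-\Pi)Y=0$. Taking $W=I-\Pi$ in (5) gives (a). Taking $W=|A|^{-1/2}\mathbf 1_A^{\mathsf T}(I-\Pi)$ and using (4) gives (b).

Finally, $Y$ has an optimal partition $P'$ that keeps equal rows together. By (5), its cost on $S$ is at most $(\sqrt{\mathrm{opt}(Y)+F}+\sqrt{\mathrm{OPT}}/\ell)^2$. Together with (6), this gives (c). □

Apply Lemma 2 to each cell $C$, obtaining $R_C$, and put $Q=\bigcup_CR_C$. For nonempty $A\subseteq S$ define
$$w_A(x)=|A\cap C|/|R_C|\qquad(x\in R_C),$$
and put $w=w_S\ge1$. The weights $w_A$ have total $|A|$ and mean $c'(A)=|A|^{-1}\sum_{s\in A}c(R_{C_s})$. For every partition $P$ we have $\sum_{A\in P}w_A=w$.

By Lemma 2 and Lemma 6(a),(b),
$$|A|\,\|c'(A)-c(A)\|^2\le\frac{18\,\mathrm{OPT}}\ell+2\sum_{s\in A}\|c(R_{C_s})-c(C_s)\|^2\le\frac{54\,\mathrm{OPT}}\ell.\tag{7}$$
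For $s\in A$ and $x\in R_{C_s}$, write $x-c(A)=(x-c(C_s))+(c(C_s)-s)+(s-c(A))$. The same lemmas and (2) show that every $k$-partition $P$ satisfies
$$\sum_{A\in P}\sum_{x\in Q}w_A(x)\|x-c'(A)\|^2\le3\big(18\,\mathrm{OPT}+9\,\mathrm{OPT}+\mathrm{cost}(P)\big)\le84\,\mathrm{cost}(P).\tag{8}$$

### 3.2. Two selection lemmas

The first lemma reduces the number of points to $\ell^{O(1)}$. This makes the enumeration in the second affordable.

**Lemma 7.** *Let $\mu$ be a distribution on $N$ points of the closed unit ball of $\mathbb R^d$. In time $d(N\ell^\ell)^{O(1)}$ one can find a distribution $\mu'$ on $O(\ell^3\log\ell)$ of these points such that, for every open ball $U$ not containing the origin and every $\gamma>0$,*
$$\mu(h_U\ge\gamma)\le\mu'(h_U\ge\gamma/4)+O\big(1/(\ell\gamma^2)\big).$$

**Proof.** Compute in an orthonormal basis of the span of the points. Apply Lemma 3 to the matrix with rows $\sqrt{\mu(p)}\,p$. Let $\mathcal V$ be spanned by the new basis vectors belonging to the $\ell$ longest columns, or by all of them if there are fewer. Every other column has squared length at most $1/\ell$. Hence
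$$E_\mu(v\cdot p)^2\le2/\ell\qquad\text{for every unit vector }v\perp\mathcal V.\tag{9}$$

A *test* is a set $\{p:\alpha+u\cdot p-\beta\|p\|^2\ge0\}$ with $u\in\mathcal V$, where $\alpha$, $\beta$ and the coordinates of $u$ are multiples of $1/(32\ell)$ in $[-2\ell,2\ell]$. The number $\tau$ of tests is $\ell^{O(\ell)}$.

Take an integer $M=O(\ell^3\log\ell)$ with $M\ge4\ell^2\ln2\tau$. Let $\mu'$ be the empirical distribution of independent draws $p_1,\dots,p_M$ from $\mu$, and put
$$\Psi=M\,\big\|E_{\mu'}pp^{\mathsf T}-E_\mu pp^{\mathsf T}\big\|_F^2+\frac1\tau\sum_{\text{tests }K}\ \prod_{i=1}^M\Big(1+\frac{\mu(K)-\mathbf 1_K(p_i)}{2\ell}\Big).$$
Each of the two terms has expectation at most $1$. Given $p_1,\dots,p_j$, the conditional expectation of $\Psi$ is the sum of $M^{-1}\|\sum_{i\le j}(p_ip_i^{\mathsf T}-E_\mu pp^{\mathsf T})\|_F^2$, the average of the partial products, and a number independent of the choices. So we can fix the points one at a time, within the stated time, to obtain $\Psi\le2$.

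The first term of $\Psi$ now shows that (9) holds for $\mu'$ with $3/\ell$ in place of $2/\ell$. The second term, with $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, shows that every test $K$ satisfies
$$\mu(K)-\mu'(K)\le\frac1{2\ell}+\frac{2\ell\ln2\tau}M\le\frac1\ell.\tag{10}$$

Let $U$ have center $z$ and radius $\rho$. We may assume that $\gamma\ge\ell^{-1/2}$ and that one of the points has depth at least $\gamma$. Then $\gamma\le\min\{1,\rho\}$ and $\|z\|\le\rho+1$. Write $z=z_1+z_2$ with $z_1\in\mathcal V$ and $z_2\perp\mathcal V$.

If $\|z_2\|\ge2\rho$, every $p\in U$ has $p\cdot z_2/\|z_2\|\ge\|z_2\|-\rho\ge\gamma$. By (9), $\mu(U)\le2/(\ell\gamma^2)$, and we are done.

Suppose $\|z_2\|<2\rho$. Call $p$ *exceptional* if $|z_2\cdot p|/\rho>\gamma/16$. By Markov's inequality, the exceptional points have mass $O(1/(\ell\gamma^2))$ under both $\mu$ and $\mu'$. We have
$$f_U(p)-\frac{3\gamma}8=\Big(f_U(0)-\frac{3\gamma}8\Big)+\frac{z_1}\rho\cdot p-\frac{\|p\|^2}{2\rho}+\frac{z_2}\rho\cdot p.$$
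Here $\|z\|/\rho\le1+\sqrt\ell\le\ell$ and $1/(2\rho)\le\ell$. Also $-\ell\le f_U(0)\le0$, because $U$ meets the unit ball and misses the origin.

Drop the last term and round the other coefficients to the nearest multiples of $1/(32\ell)$. This defines a test $K$. At a nonexceptional point the value changes by at most $\gamma/16+(2+\sqrt\ell)/(64\ell)\le\gamma/8$. For such a point, (3) gives
$$h_U(p)\ge\gamma\ \Longrightarrow\ p\in K\ \Longrightarrow\ h_U(p)\ge\gamma/4.$$
The lemma follows from (10) and $\gamma\le1$. □

**Lemma 8.** *Let $\pi$ be a distribution on a set $Q'$ of $M$ points of $\mathbb R^d$, and let $t,J\ge1$ be integers. In time $dt\,(3M)^{O(J)}$ one can find $T'\subseteq Q'$ of size $O(t\log3M)$ with the following property. Let $U$ be an open ball missing $T'$, let $\delta>0$ and let $j\in\{1,\dots,J\}$. If $H\subseteq Q'$ has diameter at most $\delta\sqrt j$ and $h_U\ge\delta$ on $H$, then $\pi(H)<j/t$.*

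**Proof.** For distinct $x_0,x_1\in Q'$ put $R=\|x_1-x_0\|$ and $Q_0=\{x\in Q':\|x-x_0\|\le R\}$. Define
$$\psi(x)=\Big(1,\ \frac{x-x_0}R,\ \frac{\|x-x_0\|^2}{R^2}\Big),$$
so that $\|\psi\|^2\le3$ on $Q_0$. Let $\mathcal F_j$ consist of all singletons and, for all pairs $x_0,x_1$, all sets $\{x\in Q_0:u\cdot\psi(x)\ge0\}$ in which $u$ is a sum of at most $144j$ vectors $\pm\psi(y)$ with $y\in Q_0$. Then $|\mathcal F_j|\le(3M)^{146j}$.

We claim that whenever a nonempty $H\subseteq Q'$ has diameter at most $\delta\sqrt j$ and depth at least $\delta$ in an open ball $U$, some $K\in\mathcal F_j$ satisfies $H\subseteq K\subseteq U$.

This is clear for a singleton. Otherwise choose $x_0\in H$, and let $x_1$ be a point of $H$ farthest from it. Let $U$ have center $z$ and radius $\rho$. Then $H\subseteq Q_0$ and $R\le\min\{\delta\sqrt j,2\rho\}$. If $Q_0\subseteq U$, take $u=0$. If not, then $\delta/2\le f_U(x_0)\le h_U(x_0)\le R$, and
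$$\frac{f_U(x)-\delta/4}R=u^*\cdot\psi(x),\qquad u^*=\Big(\frac{f_U(x_0)-\delta/4}R,\ \frac{z-x_0}\rho,\ -\frac R{2\rho}\Big),\qquad\|u^*\|^2\le3.$$

Consider the vectors $\psi(x)$ for $x\in H$ and $-\psi(x)$ for $x\in Q_0\setminus U$. By (3), each has inner product at least $1/(4\sqrt j)$ with $u^*$. Start from $u=0$, and repeatedly add one of these vectors whose inner product with $u$ is nonpositive. After $i$ additions $\|u\|^2\le3i$, so $i/(4\sqrt j)\le u\cdot u^*\le3\sqrt i$. The process therefore stops within $144j$ additions, and the final $u$ proves the claim.

Draw $\lceil147\,t\ln3M\rceil$ independent points from $\pi$. Count the pairs $(j,K)$ with $j\le J$, $K\in\mathcal F_j$ and $\pi(K)\ge j/t$ for which $K$ is missed. The expected count is at most $\sum_{j\ge1}(3M)^{-j}<1$. With $i$ draws remaining, its conditional expectation is the sum of $(1-\pi(K))^i$ over the pairs missed so far. We can therefore fix the draws one at a time so that all these sets are hit.

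Let $T'$ be the set of chosen points. If $U$ misses $T'$, so does the set $K$ from the claim, and $\pi(H)\le\pi(K)<j/t$. □

### 3.3. The subset

Apply Lemma 4 to $(Q,w)$ to get the anchors $B$. Put $r(x)=\mathrm{dist}(x,B)$ and $\Phi=\sum_xw(x)r(x)^2$. By (8), $\Phi=O(\mathrm{OPT})$.

Assign each point of $Q\setminus B$ to a nearest anchor. Divide the points of each anchor into *rings* by repeating the following step: let $r_G$ be the largest remaining value of $r$, and remove the set $G$ of remaining points with $r>r_G/2$. Successive radii at one anchor decrease by a factor of at least $2$, and
$$\sum_Gw(G)\,r_G^2\le4\Phi.\tag{11}$$

Call $G$ *heavy* if $w(G)r_G^2>\Phi/\ell^2$. There are at most $4\ell^2$ heavy rings. For each one, with anchor $b$, apply Lemma 7 to the points $(x-b)/r_G$ with probabilities $w(x)/w(G)$. Give the selected points of $G$ the weights $w'=w(G)\mu'$.

Let $Q'$ be the set of all selected points. Then $|Q'|=\ell^{O(1)}$ and $\sum_xw'(x)r(x)^2\le4\Phi$. Apply Lemma 8 with
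$$\pi(x)\propto w'(x)r(x)^2,\qquad t=\ell\cdot\min\{k\lceil\log_2m\rceil,\ m\},\qquad J=6400m,$$
taking $T'=\emptyset$ if $Q'$ is empty. The set $T=B\cup T'$ has $O(t\log\ell)$ points, which is the size stated in Theorem 1.

**Lemma 9.** *There is a number $\Lambda=O(\Phi/\ell)$ with the following property. Let $U$ be an open ball missing $T$, and let $\delta>0$. If $H\subseteq Q$ has diameter at most $4\delta\sqrt m$, and if $h_U\ge\delta$ and $r\le2\delta\sqrt m$ on $H$, then $\delta^2w(H)\le\Lambda$.*

**Proof.** Since $U$ misses $B$, we have $h_U\le r$. So every ring meeting $H$ has $\delta\le r_G<4\delta\sqrt m$, and there are $O(k\log m)=O(\ell)$ such rings. Each of them that is not heavy contributes at most $\Phi/\ell^2$ to $\delta^2w(H)$.

For a heavy ring $G$ meeting $H$, put $H_G=\{x\in Q'\cap G:h_U(x)\ge\delta/4\}$. Lemma 7 with $\gamma=\delta/r_G$ gives
$$\delta^2w(H\cap G)\le\delta^2w'(H_G)+O\big(w(G)r_G^2/\ell\big).$$
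Let $H'$ be the union of these sets $H_G$. By (11), it remains to prove $\delta^2w'(H')=O(\Phi/\ell)$. We apply Lemma 8, with depth $\delta/4$, in two ways.

*One ring at a time.* The set $H_G$ has diameter at most $2r_G$, so we can use $j=\lceil64r_G^2/\delta^2\rceil\le65r_G^2/\delta^2\le J$. Since $r>r_G/2$ on $G$, we get $r_G^2w'(H_G)/4\le4\Phi j/t$. Thus $\delta^2w'(H_G)=O(\Phi/t)$, and summing over the rings gives
$$\delta^2w'(H')=O(k\log m\cdot\Phi/t).$$

*All rings together.* Each point of $H'$ is within $8\delta\sqrt m$ of a point of $H$. So $H'$ has diameter at most $20\delta\sqrt m=(\delta/4)\sqrt J$. Since $r>\delta/2$ on $H'$,
$$\delta^2w'(H')\le16\,\Phi J/t=O(m\,\Phi/t).$$

By the choice of $t$, the smaller of the two bounds is $O(\Phi/\ell)$. □

### 3.4. From empty balls to centroids

**Lemma 10.** *Let $T\subset\mathbb R^d$ be finite and nonempty, and let $x$ be a random point with mean $c$ and variance $\sigma^2$. There are a multiset $R$ of $m$ points of $T$ and an open ball $U$ missing $T$ such that*
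$$\|c(R)-c\|^2\le2\sigma^2/m+12\,\big(E\,h_U(x)\big)^2.$$

**Proof.** Translate so that $c=0$. Let $\varphi$ be the minimum, over distributions $\lambda$ on $T$, of
$$\Big\|\sum_{y\in T}\lambda_y\,y\Big\|^2+\frac1m\sum_{y\in T}\lambda_y\|y\|^2.$$
Fix a minimizer $\lambda$ and put $v=\sum_y\lambda_yy$. By Lemma 1, some multiset $R$ of $m$ points of $T$ has $\|c(R)\|^2\le\varphi$. We may assume $\varphi>0$.

At the minimizer, every partial derivative is at least the $\lambda$-average of the partial derivatives. That is,
$$2v\cdot y+\|y\|^2/m\ge\|v\|^2+\varphi\qquad(y\in T).$$
Equivalently, $T$ misses the open ball $U$ with center $z=-mv$ and squared radius $\rho^2=m^2\|v\|^2+m(\|v\|^2+\varphi)$. Since $\|v\|^2\le\varphi$, we have $\rho^2\le3m^2\varphi$.

Now $E\|x-z\|^2=\sigma^2+m^2\|v\|^2$, so by (3),
$$m\varphi-\sigma^2\le\rho^2-E\|x-z\|^2\le2\rho\,Eh_U(x).$$
Hence $\varphi\le\sigma^2/m+2\sqrt{3\varphi}\,Eh_U\le\sigma^2/m+\varphi/2+6(Eh_U)^2$. □

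**Proof of Theorem 1.** Fix a $k$-partition $P$ and a part $A$. Apply Lemma 10 to the distribution $w_A/|A|$, whose mean is $c'=c'(A)$. Call the resulting multiset $T_A$ and the ball $U$.

Say that $x\in Q$ is *shallow* if $h_U(x)\le(\|x-c'\|+r(x))/\sqrt m$. For every $\delta>0$, the points that are not shallow and have depth in $[\delta,2\delta)$ satisfy the hypotheses of Lemma 9. As $w_A\le w$, their probability is at most $\Lambda/(|A|\delta^2)$.

If $\Lambda=0$, all points are therefore shallow. Otherwise put $\delta_0=\sqrt{\Lambda/|A|}$ and sum over $\delta=2^i\delta_0$. The points that are not shallow contribute at most
$$\delta_0+\sum_{i\ge0}2^{i+1}\delta_0\,4^{-i}=5\delta_0$$
to $Eh_U$. In both cases Cauchy–Schwarz gives
$$|A|\,(Eh_U)^2\le\frac4m\sum_xw_A(x)\big(\|x-c'\|^2+r(x)^2\big)+50\Lambda .$$
By Lemma 10,
$$|A|\,\|c(T_A)-c'\|^2\le\frac{50}m\sum_xw_A(x)\big(\|x-c'\|^2+r(x)^2\big)+600\Lambda.$$
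Sum over the at most $k$ parts, and use (7), (8) and $\Phi=O(\mathrm{OPT})$:
$$\sum_{A\in P}|A|\,\|c(T_A)-c(A)\|^2=O\Big(\frac{\mathrm{cost}(P)+\Phi}m+\frac{k(\Phi+\mathrm{OPT})}\ell\Big)=O\Big(\frac{\mathrm{cost}(P)}m\Big).$$
For $C_0$ large enough this is at most $\varepsilon\,\mathrm{cost}(P)$. Now (2) gives (1).

*Time complexity:* Steps 1 and 2 take $O(nd\log\ell)+dL^{O(1)}$ time. Since $|Q|=L^{O(1)}$, Steps 3 and 4 take $dL^{O(1)}$ time. Step 5 takes $d\,\ell^{O(m)}$ time. The inequality $(\ln n)^j\le(2j)^j\sqrt n$ gives
$$L^{O(1)}\le\ell^{O(\ell)}\sqrt n\le n+\ell^{O(\ell)}.$$
The total is $O(nd\log\ell)+d\,\ell^{O(\ell)}$, and $\ell=O(k/\varepsilon)$. □

## 4. A lower bound on the size

**Proof of Theorem 2.** Put
$$\kappa=\lfloor k/2\rfloor,\qquad q=\min\Big\{\kappa,\Big\lfloor\frac1{10\varepsilon}\Big\rfloor\Big\},\qquad g=\lfloor\kappa/q\rfloor,\qquad p=\Big\lfloor\frac q{10\varepsilon}\Big\rfloor.$$
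Then $\kappa/2\le gq\le\kappa$ and $p\ge4q$.

Take $g$ disjoint arrays, each with $q$ rows and $p$ columns. Give every row and every column its own standard basis vector, so that the dimension is $g(q+p)=O(k/\varepsilon)$. For each array entry, in row $a$ and column $b$, put the point $\sqrt q\,e_a+e_b$ into $S$. Thus $n=gqp=\Omega(kq/\varepsilon)$. We show that no $T$ with $|T|\le n/4$ has the required property.

At most half of the $gp$ columns contain more than $q/2$ points of such a $T$. Since $gp/2\ge\kappa$, we can choose $\kappa$ columns that each have at least $q/2$ points outside $T$. For a chosen column $b$, let $A_b$ be the set of its points outside $T$. Group all remaining points of $S$ by rows. This gives a partition $P$ with at most $\kappa+gq\le k$ parts.

Use $e_b$ as a center for $A_b$ and $\sqrt q\,e_a$ as a center for row $a$. This shows that
$$\varepsilon\,\mathrm{cost}(P)\le\varepsilon(\kappa q^2+n)\le\kappa(\varepsilon q^2+\varepsilon p)\le\kappa q/5.$$

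For a chosen column $b$, put $u=e_b+q^{-1/2}\sum_ae_a$, where the sum is over the rows meeting $A_b$. Then $\|u\|^2\le2$. Moreover, $u\cdot s=2$ for $s\in A_b$, while $u\cdot s\le1$ for every other point of $S$, and in particular for every point of $T$. Hence every point of the convex hull of $T$ is at squared distance at least $1/2$ from $c(A_b)$.

By (2), any choice of centers in this convex hull exceeds $\mathrm{cost}(P)$ by at least
$$\kappa\cdot\frac q2\cdot\frac12=\frac{\kappa q}4>\varepsilon\,\mathrm{cost}(P).$$
So $|T|>n/4$ is necessary. □

## 5. Applications and remarks

Worah and Sen were motivated by the problem of derandomizing the linear time $k$-means scheme of Kumar, Sabharwal and Sen [5]. The deterministic scheme of [8, Theorem 1.5] takes $k^{\log\log k+\varepsilon^{-O(1)}}\mathrm{poly}(nd)+2^{k\log^3k\cdot\varepsilon^{-O(1)}}$ time. Theorem 1 gives linear dependence on $nd$, together with the exponent $\tilde O(k/\varepsilon)$ of the randomized scheme in [6].

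**Corollary 1.** *For $0<\varepsilon\le1/2$, a $k$-partition of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in deterministic time $O(nd\log(k/\varepsilon))+d\,(k/\varepsilon)^{O(k/\varepsilon)}$.*

**Proof.** List all $k$-tuples $Z$ of centroids of $m$-point multisets from $T$. There are at most $|T|^{km}=\ell^{O(\ell)}$ of them. For each $Z$, assign every cell $C$ as a whole to the center nearest $c(C)$. By (2), this is the cheapest assignment to $Z$ that splits no cell, and it costs
$$\sum_C|C|\big(\mathrm{Var}(C)+\mathrm{dist}(c(C),Z)^2\big).$$
After $O(nd)$ preprocessing, all these costs can be evaluated in $dL^{O(1)}$ time. Apply Theorem 1 to the partition in Lemma 6(c). It shows that the least of these costs is at most $(1+O(\varepsilon))\mathrm{OPT}$. Return the corresponding partition, and rescale $\varepsilon$. □

The list in this proof contains good centers for every $k$-partition, and so for an optimal partition under any side constraints. It is a deterministic counterpart of the randomized list in [7]. To solve a constrained problem with it, one still needs a routine that assigns points to given centers subject to the constraints.

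Once a partition is revealed, multisets $T_A$ satisfying (1) can be found in $O(nd)+d\,(k/\varepsilon)^{O(1/\varepsilon)}$ time, by computing each $c(A)$ and trying all $m$-point multisets from $T$.

We leave open whether the logarithmic gap between Theorems 1 and 2 can be closed, and whether a subset of comparable size can be found deterministically in time polynomial in $n$, $d$, $k$ and $1/\varepsilon$.
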